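\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Dbar}{\bar D_0}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Bet}{\mathrm{Beta}}

\title{The Predictive Risk of the Power Prior:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The power prior discounts a historical likelihood by an exponent~$a_0$.
Reznik recently expanded its predictive log-loss and deduced the optimal
exponent $a_0^{*}=d/(2N_0\Dbar+d)$. His derivation combines a Laplace
approximation at the maximum likelihood estimate, the Clarke--Barron
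theorem, and Wilks' theorem, and it assumes that the first two hold
uniformly. We give a proof that needs none of the three. The risk is an
exact bias term plus the difference of two mean log-integrals, and one
elementary lemma evaluates both. The assumed expansions are thereby proved
from conditions on the model. The remainder becomes explicit, which corrects
its stated order and leaves the formula for~$a_0^{*}$ unchanged. For
multinomial data, the same decomposition and Stirling's formula give the
expansion at every ratio of sample sizes, with its constant term identified.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given historical data $\cD_0$ with log-likelihood $\ell_0$ and an initial
prior $\pi_0$, the \emph{power prior} of Ibrahim and
Chen~\cite{IbrahimChen00} is the density
\begin{equation}
\label{eq:pp}
\pi(\vartheta\mid\cD_0,a_0)\;\propto\;e^{a_0\ell_0(\vartheta)}\pi_0(\vartheta),
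\qquad 0\le a_0\le1 .
\end{equation}
Ibrahim, Chen, and Sinha~\cite{IbrahimChenSinha03} justified this form for a
given exponent. Reznik~\cite{Reznik26} proposed to choose the exponent by the
log-loss incurred in predicting the current data. His main theorem expands
this loss for a smooth model with $d$ parameters. With $N_0$ historical
observations, at average divergence $\Dbar$ from the current law, the
expansion is smallest at $a_0^{*}=d/(2N_0\Dbar+d)$.

The derivation in~\cite{Reznik26}, the only one we know, rests on three limit
theorems. It approximates~\eqref{eq:pp} by Laplace's method around the
maximum likelihood estimate, inserts the result in the theorem of Clarke and
Barron~\cite{ClarkeBarron90}, and averages by Wilks' theorem~\cite{Wilks38}.
The Clarke--Barron theorem concerns a fixed prior, whereas~\eqref{eq:pp} is
random and concentrates as the samples grow. The validity of the two
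expansions is therefore made a hypothesis.

This paper replaces the three theorems by one lemma and proves it in full.
The predictive density is a ratio of two integrals against the fixed
prior~$\pi_0$. We center each at a true parameter value. The bias then
separates exactly, and the two integrals become instances of a single one,
which is compared with a Gaussian integral by completing the square. The
constants that came from Wilks' theorem and from the Clarke--Barron theorem
are both the variance of a score. No estimator and no convergence in
distribution enter the argument.

The ingredients have a history. Completing the square in the score is the
method of local asymptotic normality, and Clarke and Barron use it for an
undiscounted sample. Bounding likelihood ratios by Hellinger affinities is
standard from Ibragimov and Has'minskii~\cite{IH81}. Replacing a fraction of
the log-likelihood by its maximum, so that the affinity controls the rest, is
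a device of Walker and Hjort~\cite{WalkerHjort01}. Stirling's formula is the
classical tool for Dirichlet mixtures~\cite{KT81,XieBarron97}. Among related
results, Miller~\cite{Miller21} and Ray, Avella Medina, and
Rush~\cite{Ray26} give Laplace approximations for generalized and tempered
posteriors, almost surely or in probability, and Wu et al.~\cite{Wu21} apply
the Clarke--Barron method to transfer between two samples. Our contribution
is a short argument that gives convergence in mean, for any exponent, in the
presence of a mismatched second sample.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:general} derives the
expansion and the optimal exponent from the lemma.
Section~\ref{sec:multinomial} treats multinomial data,
Section~\ref{sec:gauss} shows that the remainder is sharp, and
Section~\ref{sec:discussion} discusses scope. The lemma and the multinomial
theorem are proved in the appendices.

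\section{Setting and the Predictive Criterion}
\label{sec:setup}

We keep the notation of~\cite{Reznik26}. The model is $p_\vartheta(y\mid x)$,
with $\vartheta\in B\subseteq\R^d$ and nonrandom design points. The
historical responses are $y_{0i}\sim p_{\theta_0}(\cdot\mid x_{0i})$,
$i\le N_0$, the current responses are $y_t\sim p_\theta(\cdot\mid x_t)$,
$t\le N$, and all are independent. The two log-likelihoods are $\ell_0$
and~$\ell$. The average informations and the heterogeneity are
\[
\bar I_0(\theta_0)=-\frac{\E\nabla^2\ell_0(\theta_0)}{N_0},\qquad
\bar I(\theta)=-\frac{\E\nabla^2\ell(\theta)}{N},\qquad
\Dbar=\frac{\E[\ell_0(\theta_0)-\ell_0(\theta)]}{N_0}.
\]
Write $E=a_0N_0$ for the \emph{effective sample size} and
$\Delta=|\theta-\theta_0|$. The \emph{predictive risk} is
\begin{equation}
\label{eq:risk}
R_N(a_0)=\E\bigl[\ell(\theta)-\ln q_{a_0}\bigr],\qquad
q_{a_0}=\frac{\int_B e^{\ell+a_0\ell_0}\,\pi_0\,d\vartheta}
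             {\int_B e^{a_0\ell_0}\,\pi_0\,d\vartheta},
\end{equation}
where $q_{a_0}$ is the prior-predictive density of the current data and the
expectation is over both samples.

Limits are taken along a sequence of problems in which the sample sizes, the
designs, and $a_0$ vary. We also let $\theta_0$ and $\theta$ vary in a fixed
compact set~$K$. Fixed parameters are the case $K=\{\theta_0,\theta\}$. The
initial prior is a fixed probability density, positive and continuous at each
point of~$K$. We write $z_+=\max(z,0)$ and $\|X\|_2=(\E X^2)^{1/2}$.

\section{The Risk Expansion and the Optimal Exponent}
\label{sec:general}

The following conditions are required uniformly along the sequence, for some
constants $\delta\in(0,1]$ and $\kappa>0$. Remark~\ref{rem:hyp} compares them
with those of~\cite{Reznik26}.
\begin{itemize}
\item[(A.1)] \emph{Smoothness.} The closed $\delta$-balls about $\theta_0$
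and $\theta$ lie in $B$, and on them $\ln p_\vartheta(y\mid x)$ is of class
$C^3$. For each observation, a random variable $F$ bounds the norms of the
first three derivatives on these balls, and also
$|\ln(p_{\theta_0}/p_\theta)|$. The variables $F^2$ are uniformly integrable.
Each score has mean zero at its true parameter, with covariance equal to the
Fisher information. The eigenvalues of $\bar I_0(\theta_0)$ and
$\bar I(\theta)$ are bounded away from zero.
\item[(A.2)] \emph{Likelihood ratios.} The statistics
$W_0=\sup_B\ell_0-\ell_0(\theta_0)$ and $W=\sup_B\ell-\ell(\theta)$ are
uniformly integrable.
\item[(A.3)] \emph{Identifiability.} With $h^2(p,q)=1-\int\sqrt{pq}$, every
$\vartheta\in B$ satisfies
\[
\frac1N\sum_{t=1}^N h^2\bigl(p_\theta(\cdot\mid x_t),p_\vartheta(\cdot\mid x_t)\bigr)
\ge4\kappa\min(|\vartheta-\theta|,\delta)^2,
\]
and the same holds for the historical design with $\theta_0$ in place
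of~$\theta$.
\end{itemize}

\begin{theorem}
\label{thm:general}
Under \textup{(A.1)--(A.3)}, if $E\to\infty$ and $E=o(N)$, then
\begin{equation}
\label{eq:general}
R_N(a_0)=\frac d2\ln\frac{N}{a_0N_0}+a_0\Bigl(N_0\Dbar+\frac d2\Bigr)-\frac d2
+\frac12\ln\frac{\det\bar I(\theta)}{\det\bar I_0(\theta_0)}+o(1)+\epsilon,
\end{equation}
where
\begin{equation}
\label{eq:eps}
\epsilon=\ln\frac{\pi_0(\theta_0)}{\pi_0(\theta)}
+O\Bigl(\frac{E^2\Delta^2}{N}\Bigr).
\end{equation}
\end{theorem}

Display~\eqref{eq:general} is Theorem~1 of~\cite{Reznik26}. There $\epsilon$
is described as a collection of $o(1)$ and $O(E/N)$ terms. That description
is right when $E\Dbar$ is bounded, as the proof of Corollary~\ref{cor:opt}
shows. In general both terms of~\eqref{eq:eps} are needed
(Section~\ref{sec:gauss}).

All of the analysis is in the next lemma, proved in
Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:main}
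Assume \textup{(A.1)--(A.3)}. Let $b\in(0,1]$ and $a\in[0,1]$ vary so that
$n=bN\to\infty$ and $aN_0=o(n)$, and put $\eta=(aN_0\Delta)^2/n$. Then
\[
\E\ln\int_B e^{b[\ell-\ell(\theta)]+a[\ell_0-\ell_0(\theta)]}\,\pi_0\,d\vartheta
=\frac d2\ln\frac{2\pi}{n}+\ln\frac{\pi_0(\theta)}{\sqrt{\det\bar I(\theta)}}
+\frac{bd}{2}+o(1)+O(\eta).
\]
For $a=0$ the statement involves one sample only, and it holds for either
sample.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Center the two integrals in~\eqref{eq:risk} at $\theta_0$ and at $\theta$:
\[
Z_0=\int_B e^{a_0[\ell_0-\ell_0(\theta_0)]}\,\pi_0\,d\vartheta,\qquad
Z_1=\int_B e^{[\ell-\ell(\theta)]+a_0[\ell_0-\ell_0(\theta)]}\,\pi_0\,d\vartheta .
\]
Then $\ell(\theta)-\ln q_{a_0}=a_0[\ell_0(\theta_0)-\ell_0(\theta)]+\ln Z_0-\ln Z_1$,
so that, exactly,
\begin{equation}
\label{eq:identity}
R_N(a_0)=a_0N_0\Dbar+\E\ln Z_0-\E\ln Z_1 .
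\end{equation}
Apply Lemma~\ref{lem:main} to the historical sample with $(b,a)=(a_0,0)$, and
to the current sample with $(b,a)=(1,a_0)$:
\begin{align}
\E\ln Z_0&=\frac d2\ln\frac{2\pi}{E}
+\ln\frac{\pi_0(\theta_0)}{\sqrt{\det\bar I_0(\theta_0)}}+\frac{a_0d}{2}+o(1),
\label{eq:Z0}\\
\E\ln Z_1&=\frac d2\ln\frac{2\pi}{N}
+\ln\frac{\pi_0(\theta)}{\sqrt{\det\bar I(\theta)}}+\frac d2+o(1)
+O\Bigl(\frac{E^2\Delta^2}{N}\Bigr).
\label{eq:Z1}
\end{align}
Substitution in~\eqref{eq:identity} finishes the proof.
\end{proof}

The harmonic law of~\cite{Reznik26} follows. At a fixed $\Dbar>0$ the optimal
effective size is bounded, so it lies outside the regime $E\to\infty$.
Because our parameters may move, the theorem can be applied at the optimum
itself when the heterogeneity is small.

\begin{corollary}[The harmonic law]
\label{cor:opt}
The terms of~\eqref{eq:general} preceding $o(1)$ are minimized at
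\[
a_0^{*}=\frac{d}{2N_0\Dbar+d},\qquad\text{that is,}\qquad
\frac1{E^{*}}=\frac1{N_0}+\frac{2\Dbar}{d},\quad E^{*}=a_0^{*}N_0 .
\]
If \textup{(A.1)--(A.3)} hold, $E^{*}\to\infty$, and $E^{*}=o(N)$, then for
each fixed $c>0$ with $ca_0^{*}\le1$,
\[
R_N(ca_0^{*})=\frac d2\ln\frac{N}{E^{*}}
+\frac12\ln\frac{\det\bar I(\theta)}{\det\bar I_0(\theta_0)}
+\frac d2(c-1-\ln c)+o(1).
\]
\end{corollary}

\begin{proof}
Putting $a_0=ca_0^{*}$ in~\eqref{eq:general} gives the displayed terms, and
$c-1-\ln c$ is smallest at $c=1$. It remains to see that $\epsilon\to0$. The
Kullback--Leibler divergence dominates $h^2$, and $K$ is bounded, so (A.3)
gives $\Delta^2=O(\Dbar)$. Since $E\Dbar\le cd/2$ is bounded, we get
$\Delta\to0$ and $E^2\Delta^2/N=O(E/N)$.
\end{proof}

\begin{remark}[The hypotheses]
\label{rem:hyp}
Reznik assumes $C^3$ smoothness, convergent positive definite informations,
asymptotic normality of the historical estimate, uniform integrability
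of~$W_0$, and the validity of his expansions (24) and~(25). We drop the
normality, the convergence, and the two expansions. We add the envelope~$F$,
the condition on~$W$, and (A.3), and we state the usual score identities and
prior conditions explicitly.

These additions serve only to prove what~\cite{Reznik26} postulates. At
$\vartheta=\theta_0$, the left side of his (24) equals
$\ln\pi_0(\theta_0)-\ln Z_0$. The left side of his (25) equals
$\ln[\pi_0(\theta)/\pi(\theta\mid\cD_0,a_0)]-\E[\ln Z_1\mid\cD_0]$. Averaged
as in that paper, the two postulates are thus~\eqref{eq:Z0}
and~\eqref{eq:Z1}, the latter without its last term. For any model in which
they are granted, identity~\eqref{eq:identity} gives the theorem at once.

Without the postulates, some identifiability is necessary. Let the historical
responses be $\mathcal N(\vartheta,1)$ and the current ones
$\mathcal N(\vartheta^2,1)$, with $\theta_0=1$. The risk is the same for
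$\theta=1$ and $\theta=-1$, but $a_0N_0\Dbar$ changes from $0$ to~$2E$.
\end{remark}

\section{The Multinomial Family}
\label{sec:multinomial}

Now let the responses take $m=d+1$ values, with fixed positive probability
vectors $p_0$ (historical) and $p$ (current), and let
$\pi_0=\mathrm{Dir}(\frac12,\dots,\frac12)$. With $H$ the Shannon entropy, put
\[
\gamma=\frac{E}{E+N},\qquad M_\gamma=\gamma p_0+(1-\gamma)p,\qquad
\JS_\gamma=H(M_\gamma)-\gamma H(p_0)-(1-\gamma)H(p).
\]
Both integrals in~\eqref{eq:risk} are Beta functions, so no relation between
$E$ and $N$ is needed.

\begin{theorem}
\label{thm:multinomial}
Uniformly over $a_0\in(0,1]$, $N_0$, and $N$ with $E\ge1$,
\begin{equation}
\label{eq:multi}
R_N(a_0)=(E+N)\,\JS_\gamma+\frac d2\ln\frac{E+N}{E}+\frac{a_0d-V}{2}
+O\Bigl(\frac1E\Bigr),
\end{equation}
where
\[
V=\sum_{y=1}^m
\frac{a_0\gamma\,p_0(y)(1-p_0(y))+(1-\gamma)\,p(y)(1-p(y))}{M_\gamma(y)}
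\in[0,d].
\]
\end{theorem}

The proof is in Appendix~\ref{app:multinomial}. The statement contains
Theorem~2 of~\cite{Reznik26}, because
\[
\frac{a_0d-V}{2}=-\frac{(1-a_0)d}{2}\cdot\frac{N}{E+N}
+\frac{(a_0\gamma+1-\gamma)d-V}{2}.
\]
The last fraction identifies the bounded term denoted $O(1)_{*}$ there. It is
at most $d/2$ in absolute value and vanishes when $p_0=p$. The other error
term improves from $O(E^{-1/2})$ to $O(1/E)$.

\section{A Gaussian Illustration}
\label{sec:gauss}

Take $p_\vartheta=\mathcal N(\vartheta,1)$, $\pi_0=\mathcal N(0,1)$,
$\theta_0=0$, and a fixed $\theta\ne0$. Conditions (A.1)--(A.3) hold: $F$ is
a multiple of $1+|y|$, both $2W_0$ and $2W$ are $\chi^2_1$, and
$h^2=1-e^{-(\vartheta-\theta)^2/8}$. With $P=E+1$, the power prior is
$\mathcal N(E\bar y_0/P,\,1/P)$. The current sample mean is sufficient. Its
true law is $\mathcal N(\theta,1/N)$ and its predictive law is
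$\mathcal N(E\bar y_0/P,\,1/N+1/P)$. Averaging the divergence between these
over $\bar y_0\sim\mathcal N(0,1/N_0)$ gives
\[
R_N(a_0)=\frac12\ln\frac{N+P}{P}
+\frac{N}{2(N+P)}\Bigl(P\theta^2+\frac{a_0E}{P}-1\Bigr).
\]
Since $\Dbar=\theta^2/2$, comparison with~\eqref{eq:general} yields
\[
\epsilon=\frac{\theta^2}{2}-\frac{P^2\theta^2}{2(N+P)}+o(1).
\]
The first term is $\ln[\pi_0(\theta_0)/\pi_0(\theta)]$, and the second is
asymptotic to $-E^2\Delta^2/(2N)$. Thus $\epsilon\to\theta^2/2$ for
$E=N^{1/4}$, and $\epsilon\to-\infty$ for $E=N^{3/4}$. Neither term
of~\eqref{eq:eps} can be replaced by $o(1)+O(E/N)$.

\section{Discussion}
\label{sec:discussion}

Both expansions come from evaluating the numerator and the denominator of the
predictive density by the same calculation. In the general case this avoids a
limit theorem for a moving prior. In the multinomial case it avoids the
per-observation expansion of~\cite{Reznik26}, the summation of its errors,
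and the differential identity for $\JS_\gamma$.

Two limits of scope remain. The theorems are informative only as
$E\to\infty$, so at fixed positive heterogeneity the harmonic law is an
approximation to the exact optimum. Also, we have not revisited the separate
result of~\cite{Reznik26} on exponents that change from one observation to
the next.

\appendix

\section{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

We begin with a deterministic comparison between an integral and a Gaussian
integral. Let $\Phi_T$ be the standard normal probability of the ball
$|u|\le T$ in~$\R^d$.

\begin{lemma}
\label{lem:square}
Let $f(u)=s\cdot u-\frac12|u|^2+r(u)$, with $s\in\R^d$ and
$r:\R^d\to[-\infty,\infty)$ measurable, and let
$Q=(2\pi)^{d/2}e^{|s|^2/2}$. For all $T>0$ and $w\in\R$,
\[
\ln\Phi_T-\tfrac12(|s|-T)_+^2-\sup_{|u|\le2T}|r(u)|
\;\le\;\ln\frac{\int e^f}{Q}\;\le\;
(w-T)_++e^T\!\int e^{f-w}\min(|r|,1)\,du .
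\]
\end{lemma}

\begin{proof}
Call the last integral $\xi$. We have $e^f\le e^{f}\min(|r|,1)+e^{s\cdot u-|u|^2/2}$,
so $\int e^f\le e^w\xi+Q$. The upper bound follows from $Q\ge1$ and
$1+e^w\xi\le e^{(w-T)_+}(1+e^T\xi)$.

For the lower bound, let $t$ be the point of the ball $|u|\le T$ nearest
to~$s$, and integrate only over $u=t+v$ with $|v|\le T$. There $|u|\le2T$ and
\[
s\cdot u-\tfrac12|u|^2=\tfrac12|s|^2-\tfrac12(|s|-T)_+^2-\tfrac12|v|^2+v\cdot(s-t).
\]
Bound $r$ below by $-\sup_{|u|\le 2T}|r|$. The symmetry $v\mapsto-v$ then
replaces $e^{v\cdot(s-t)}$ by $\cosh(v\cdot(s-t))\ge1$.
\end{proof}

To prove Lemma~\ref{lem:main}, decrease $\delta$ so that $\pi_0$ is bounded
within distance $\delta$ of~$K$. Write
\[
\lambda=\ell-\ell(\theta),\qquad g=a[\ell_0-\ell_0(\theta)],\qquad
\rho=\min(|\vartheta-\theta|,\delta).
\]
Let $F_t$ and $F_{0i}$ be the envelopes of the current and historical
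observations, and put $U=a\sum_iF_{0i}$. Then $\|U\|_2=O(aN_0)$. The
envelopes also show that both information matrices are bounded.

Substitute $\vartheta=\theta+J^{-1/2}u$, where $J=n\bar I(\theta)$. The
integral in Lemma~\ref{lem:main} becomes
\begin{equation}
\label{eq:rescale}
\frac{\pi_0(\theta)}{\sqrt{\det J}}\int e^{f}\,du,\qquad
f=b\lambda+g+\ln\frac{\pi_0(\vartheta)}{\pi_0(\theta)},
\end{equation}
with $f=-\infty$ for $\vartheta\notin B$. We apply Lemma~\ref{lem:square} with
\[
s=s_1+s_0,\qquad s_1=bJ^{-1/2}\nabla\ell(\theta),\qquad
s_0=J^{-1/2}\nabla g(\theta),
\]
and $r=f-s\cdot u+\frac12|u|^2$. By the score identities, $\E s_1=0$ and
$\E|s_1|^2=bd$. Moreover, $|s_1|^2$ is uniformly integrable. Indeed,
truncating each score at a high level and recentering splits $s_1$ into a sum
with bounded fourth moment and a sum with arbitrarily small variance.

\paragraph{Step 1: the local remainder.}
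Fix $T$. On $|u|\le2T$ we have $|\vartheta-\theta|=O(n^{-1/2})$. Taylor's
formula, to second order for $\lambda$ and to first order for $g$, gives
\[
\sup_{|u|\le2T}|r|\le C_T\Bigl(
\Bigl\|\frac{\nabla^2\ell(\theta)}{N}+\bar I(\theta)\Bigr\|
+\frac{\sum_tF_t}{N\sqrt n}+\frac Un\Bigr)+o(1),
\]
where the $o(1)$ is nonrandom and comes from the continuity of~$\pi_0$. The
three terms have means $O(N^{-1/2})$, $O(n^{-1/2})$, and $O(aN_0/n)$, the
first by independence and bounded variances. Hence
\begin{equation}
\label{eq:local}
\E\sup_{|u|\le2T}|r(u)|\to0\qquad\text{for every }T.
\end{equation}

\paragraph{Step 2: the second sample.}
Put $G=|\nabla g(\theta_0)|+2U\Delta/\delta^2$ and $\sigma=\min(\Delta,\delta)$.
We claim that
\[
|\nabla g|\le G\ \text{ on the ball }|\vartheta-\theta|\le\sigma,
\qquad g(\theta_0)\le G\sigma .
\]
If $\Delta\le\delta$, this ball contains $\theta_0$ and $\|\nabla^2g\|\le U$
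on it, so both claims follow from the mean value theorem. If $\Delta>\delta$,
they follow from $|\nabla g|\le U$ and $g(\theta_0)\le U$.

Consequently $g\le G\rho$ inside the ball, while outside it
$g\le g(\theta_0)+aW_0\le G\rho+aW_0$. On all of $B$, therefore,
\begin{equation}
\label{eq:g}
g\le aW_0+\frac{G^2}{\kappa n}+\kappa n\rho^2 .
\end{equation}
Since $\E|\nabla g(\theta_0)|^2=a^2N_0\operatorname{tr}\bar I_0(\theta_0)=o(n)$,
we also have
\begin{equation}
\label{eq:G}
\E G^2/n=o(1)+O(\eta),\qquad |s_0|^2=O(G^2/n).
\end{equation}
When $a=0$, the quantities $g$, $U$, $G$, and $s_0$ are zero and this step is
empty.

\paragraph{Step 3: domination.}
From $\lambda\le W$, $W\ge0$, and $b\le1$ we get $b\lambda\le W+b\lambda/4$.
By Jensen's inequality, independence, and (A.3), for each $\vartheta\in B$,
\[
\E e^{b\lambda/2}\le\bigl(\E e^{\lambda/2}\bigr)^b
=\prod_t(1-h_t^2)^b\le e^{-4\kappa n\rho^2},
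\]
where $h_t^2$ is the $t$-th summand in (A.3). Take
$w=W+aW_0+G^2/(\kappa n)$. These two bounds and~\eqref{eq:g} give
$\|e^{f(u)-w}\|_2\le e^{-\kappa n\rho^2}\pi_0(\vartheta)/\pi_0(\theta)$. By
the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:global}
\E\int e^{f-w}\min(|r|,1)\,du
\le\int e^{-\kappa n\rho^2}\,\frac{\pi_0(\vartheta)}{\pi_0(\theta)}\,
\bigl\|\min(|r(u)|,1)\bigr\|_2\,du\;\longrightarrow\;0 .
\end{equation}
To see the limit, note that the region $|\vartheta-\theta|>\delta$
contributes $O(n^{d/2}e^{-\kappa n\delta^2})$, because $\pi_0$ has mass one.
On the remaining region the integrand is at most $Ce^{-c|u|^2}$ for constants
$C,c>0$, and it tends to zero at each $u$ by~\eqref{eq:local}. Dominated
convergence applies.

\paragraph{Step 4: averaging.}
Take expectations in Lemma~\ref{lem:square}, using
$\frac12(|s|-T)_+^2\le(|s_1|-T)_+^2+|s_0|^2$. By~\eqref{eq:local},
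\eqref{eq:G}, and~\eqref{eq:global}, for each fixed $T$,
\[
\E\Bigl|\ln\frac{\int e^f}{Q}\Bigr|
\le-\ln\Phi_T+\E(|s_1|-T)_+^2+\E(W+aW_0-T)_++C\eta+o(1),
\]
with $C$ independent of~$T$. By uniform integrability, the first three terms
tend to zero as $T\to\infty$, uniformly along the sequence. The left side is
therefore $o(1)+O(\eta)$. Finally, $s_1$ is centered and independent
of~$s_0$, so
\[
\E\ln Q=\frac d2\ln2\pi+\frac{bd+\E|s_0|^2}{2}
=\frac d2\ln2\pi+\frac{bd}{2}+o(1)+O(\eta).
\]
Inserting this in~\eqref{eq:rescale} proves Lemma~\ref{lem:main}. \qed

\section{Proof of Theorem~\ref{thm:multinomial}}
\label{app:multinomial}

Let $c$ and $k$ be the historical and current count vectors, and let
$\Bet(\alpha)=\prod_y\Gamma(\alpha_y)/\Gamma(\sum_y\alpha_y)$.
By~\eqref{eq:risk},
\begin{equation}
\label{eq:beta}
R_N(a_0)=-NH(p)+\E\ln\Bet(a_0c+\tfrac12)-\E\ln\Bet(a_0c+k+\tfrac12).
\end{equation}
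Let $X$ be $a_0c$ or $a_0c+k$. It has nonrandom total $n$ and mean $n\mu$,
where $(n,\mu)$ is $(E,p_0)$ or $(E+N,M_\gamma)$. The coordinates of $\mu$
are bounded away from zero. Each $X_y$ is a weighted sum of independent
indicators, with weights at most one and total weight $n\ge1$. Its second and
third central moments are thus $O(n)$, and its fourth is $O(n^2)$.

Stirling's formula gives
$\ln\Gamma(x+\frac12)=x\ln x-x+\frac12\ln2\pi+O(\frac1{1+x})$ for $x\ge0$, and
$\ln\Gamma(n+\frac m2)=(n+\frac d2)\ln n-n+\frac12\ln2\pi+O(\frac1n)$. Hence
\[
\ln\Bet(X+\tfrac12)=\sum_yX_y\ln\frac{X_y}{n}+\frac d2\ln\frac{2\pi}{n}
+O\Bigl(\sum_y\frac1{1+X_y}\Bigr).
\]
The error has mean $O(1/n)$, since $\Pr(X_y<n\mu_y/2)=O(1/n)$ by Chebyshev's
inequality. Write $X_y=n\mu_y(1+z)$ and use
$(1+z)\ln(1+z)=z+\frac12z^2-\frac16z^3+O(z^4)$, valid uniformly for $z\ge-1$.
The moment bounds give
\[
\E\ln\Bet(X+\tfrac12)=-nH(\mu)+\frac d2\ln\frac{2\pi}{n}
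+\frac12\sum_y\frac{\operatorname{Var}X_y}{n\mu_y}+O\Bigl(\frac1n\Bigr).
\]
The last sum is $a_0d$ for $X=a_0c$ and $V$ for $X=a_0c+k$,
so~\eqref{eq:beta} becomes~\eqref{eq:multi}. Finally, $a_0\le1$ and the
concavity of $x(1-x)$ give $0\le V\le\sum_y(1-M_\gamma(y))=d$. \qed

\end{document}
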